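# On the variability of semi-supervised learning while controlling the FDR: one fit versus two

Claude

*Autonomous unpublished manuscript*

## Abstract

RESET lets an arbitrary learner re-rank the hypotheses of a target-decoy competition while retaining finite-sample control of the false discovery rate (FDR). It shows the learner a random part of the decoy wins and estimates the FDR from the rest. This split makes the output more variable. We ask whether the added variability is a defect of this particular split or a price that must be paid for informing the learner.

We answer the question asymptotically, for regular scores in a two-groups model in which false nulls always win. Consider the mean squared relative error of the false discovery proportion, multiplied by the expected number of false discoveries. With one decoy per target, it tends to 2 for plain competition and to 3 for standard RESET. We prove a lower bound of $3-p$, where $p$ is the fraction of true nulls above the cutoff. The bound holds for every wrapper that fits the learner once, controls the FDR for all learners, leaves the features to the learner, discloses as much Fisher information as RESET, and follows the ranking without being conservative to first order. It is attained by splitting the decoys into exact halves, which we show controls the FDR. A second fit breaks this barrier. We give a two-fit procedure that controls the FDR in finite samples for every learner, and that attains the optimal constant 2 when the learned ranking converges at a mild rate.

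**Keywords:** false discovery rate control, target-decoy competition, side information, lower bounds

## 1 Introduction

When testing many hypotheses we usually control the false discovery rate (FDR), the expectation of the false discovery proportion (FDP). An analyst sees only one list of discoveries, however, so it also matters how far its FDP typically lies from the chosen threshold $\alpha$.

The setting that motivates this paper is target-decoy competition (TDC), which is used for peptide detection and underlies the knockoff filter [1]. Each hypothesis competes with an artificial null counterpart, its decoy. The decoy wins near the top of a ranking then serve to estimate the false discoveries among the target wins. Side information can improve the ranking, but a learner trained on the target/decoy labels can bias this estimate.

Freestone, Käll, Noble and Keich addressed this problem with RESET [5]. It gives the learner a random subset of the decoy wins and keeps the others hidden among the targets. A single fit then suffices, and the FDR is controlled whatever the learner does. Because fewer decoys remain for estimation, the result is more variable, and the authors of [5] reduce this effect by generating a second decoy for each target.

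It is natural to try to avoid the effect altogether. We could balance the split, for example by stratifying on the features. We could mask the labels in another way, or let the training decoys back into the final estimate. Can any such scheme inform the learner as well as RESET does, keep its guarantee, and be less variable?

In this paper we give a sharp first-order answer in a two-groups model. The lower bounds concern procedures that follow the learner's ranking and use up their FDR budget, in a sense made precise below.

- With one fit, the noise of the split can be removed along at most one direction. For the difference between the FDPs of two rankings, RESET is exactly optimal (Theorem 2).
- Among one-fit wrappers that do not themselves inspect the features, a split of fixed size is exactly optimal for each single ranking (Theorem 3). Freestone, Noble and Keich observed that such a split violates the independence lemma behind RESET [6]. We show that it controls the FDR nevertheless (Theorem 1).
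- Among schemes that pass each label through the same noisy channel, decoy splitting is the only optimal one (Theorem 4).
- With two fits, the noise can be removed to first order for convergent learners, while the FDR stays controlled for all learners (Theorem 5).

The closest earlier work concerns selective inference. Fithian, Sun and Taylor introduced the Fisher information left over after selection [4]. Rasines and Young showed that randomization divides information better than sample splitting [12], and data fission extends randomization to other models [9, 11]. Our lower bound is of Cramér-Rao type and uses leftover information. Those works require validity conditional on the selection, whereas FDR control is an unconditional, one-sided requirement. Our main step is to find how much conditional unbiasedness it implies.

In multiple testing, AdaPT [8], its variants with other masks [2], and Adaptive Knockoffs [14] refit the learner repeatedly. AdaDetect splits a sample of exchangeable nulls [10], and repeated randomized runs can be merged through e-values [13]. We are not aware of an earlier lower bound that covers arbitrary ways of disclosing the labels.

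## 2 The variability of RESET

### 2.1 Competition with side information

There are $m$ hypotheses. The competition leaves hypothesis $i$ with a label $L_i=1$ (target win) or $L_i=-1$ (decoy win), and with a vector $z_i$ containing its winning score and features. Let $n_i=1$ if it is a true null and $n_i=0$ otherwise. As in [5], FDR control refers to the following assumption.

**Assumption 1.** *Given $z$, $n$ and the labels of the false nulls, the labels of the true nulls are independent with $P(L_i=1)=\beta/(1+\beta)$.*

Here $\beta=1$ with one decoy per target and $\beta=1/2$ with two. Fix $\alpha\in(0,1)$ and $s\in[0,1)$, and put
$$r=\beta/(1-s).$$
RESET consists of the following steps.

1. Each decoy win independently becomes a **training** decoy with probability $s$, and an **estimating** decoy otherwise. The target wins and estimating decoys together are the **pseudo targets**.
2. The learner receives $z$ and the pseudo labels, which say which hypotheses are pseudo targets. It returns a ranking of the hypotheses.
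3. Let $T_k$ and $D_k$ count the target wins and estimating decoys among the top $k$. SeqStep+ reports the target wins up to the largest $k$ for which $r(D_k+1)\le\alpha T_k$.

Here and below, the cutoff is 0 if no $k$ qualifies, and an empty list has FDP 0. Standard RESET uses $s=1/2$, and TDC is the case $s=0$.

### 2.2 A model for measuring variability

Our FDR guarantees need only Assumption 1. To compare variability we let $m\to\infty$ in the following special case.

**Assumption 2.** *The triples $(z_i,n_i,L_i)$ are i.i.d. from a fixed distribution and satisfy Assumption 1. Every false null is a target win, and $\pi(z)=P(n_i=1\mid z_i=z)$ is bounded away from 1.*

We call such a distribution a **model**. The probability of a decoy win at $z$, and the probability that a target win at $z$ is a true null, are
$$\delta(z)=\frac{\pi(z)}{1+\beta},\qquad \rho(z)=\frac{\beta\delta(z)}{1-\delta(z)}.$$
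Define the measure $\nu(\Gamma)=P(z_i\in\Gamma,\ n_i=1,\ L_i=1)$, and let $\bar\nu$ be its total mass. We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2(\nu)$.

Let $S(z)$ be a score with a continuous distribution. Its upper tail probability $u(z)$ is uniform, with the best hypotheses near 0. Put
$$F(x)=P(u(z_i)\le x,\ L_i=1),\qquad F_0(x)=\nu(u\le x).$$
We call $S$ **regular** if there are $0<\kappa<u^*<1$ such that $F_0(u^*)=\alpha F(u^*)$ and
$$\frac{F_0(x)-\alpha F(x)}{x-u^*}\ge\kappa\quad\text{for all }x\in[u^*-\kappa,1],\ x\ne u^*.$$
In words, the population FDP crosses $\alpha$ for the last time at $u^*$, and does so with positive slope. We associate with $S$ the quantities
$$A=\{z:u(z)\le u^*\},\qquad h=1_A/\nu(A),\qquad p=\nu(A)/\bar\nu .$$
Thus $m\nu(A)$ is the expected number of false discoveries in the limiting region $A$, and $p$ is the fraction of true nulls that fall in $A$.

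We measure the error of a procedure by
$$Z=\sqrt m\,(\mathrm{FDP}/\alpha-1).$$
A procedure is **faithful** to $S$ if its list differs from $\{i:z_i\in A,\ L_i=1\}$ in $o_P(m)$ elements and $EZ\to0$. The second condition says that its FDR is $\alpha+o(m^{-1/2})$, so it does not give up a margin comparable to the noise under study.

### 2.3 Using a split of fixed size: an enhancement of RESET

Suppose there are $D$ decoy wins in total. **Fixed-size RESET** takes as its estimating decoys a uniformly random subset of $\lceil(1-s)D\rceil$ of them, and is otherwise unchanged. The proofs of the next theorem and of all later results are in the supplementary sections.

**Theorem 1.** *(a) Under Assumption 1, fixed-size RESET controls the FDR at level $\alpha$ for every learner.*

*(b) Under Assumption 2, when the ranking is by a regular score $S$, the following procedures are faithful to $S$, and $\nu(A)\,EZ^2$ has the stated limit.*

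| Procedure | Limit | One decoy, $s=1/2$ | Two decoys, $s=1/2$ |
|---|---|---|---|
| TDC (no split) | $1+\beta$ | $2$ | $3/2$ |
| RESET | $1+r$ | $3$ | $2$ |
| Fixed-size RESET | $1+r-p(r-\beta)$ | $3-p$ | $2-p/2$ |

The split therefore costs $r-\beta$, and fixing its size recovers the fraction $p$ of this cost. We next show that the rest is due to the information given to the learner.

## 3 What can be achieved with one fit

### 3.1 General wrappers

A **one-fit wrapper** is any procedure of the following form.

1. It computes a message $M$ from $z$, $L$ and private random draws.
2. It calls the learner, which is any possibly randomized function of $(z,M)$ that returns a ranking.
3. It reports a set of target wins. This set may depend on the ranking and on everything available in Step 1, including all the labels.

The wrapper is **valid** if it controls the FDR at level $\alpha$ for every learner and every distribution satisfying Assumption 1. It is **feature-blind** if Steps 1 and 3 use $z$ only through the ranking. Both versions of RESET have these two properties. A wrapper is faithful to $S$ if it is so when the learner ranks by $S$.

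To quantify what the learner is told, shift the log-odds of $\delta(z)$ by $\theta b(z)$, where $b$ is bounded. At $\theta=0$ the full labels have likelihood score $\sqrt m\,U(b)$, where
$$U(b)=m^{-1/2}\sum_i b(z_i)\big(1\{L_i=-1\}-\delta(z_i)\big).$$
The likelihood score of $(z,M)$ is its conditional expectation. Hence the Fisher information per hypothesis that is withheld from the learner is
$$\Lambda(b)=\limsup_m E\,\mathrm{Var}\big(U(b)\mid z,M\big).$$
In RESET, a pseudo target is a decoy win with probability $\rho/(r+\rho)$, which gives $\Lambda(b)=\int b^2/(r+\rho)\,d\nu$. We call a wrapper **$s$-informative** if it withholds no more than that:
$$\Lambda(b)\le\int\frac{b^2}{r+\rho}\,d\nu\quad\text{for every bounded }b. \tag{1}$$
This condition places no restriction on the form of the message.

### 3.2 The noise can be removed along at most one direction

Let $S_1,\dots,S_K$ be regular scores, with regions $A_j$ and functions $h_j$. Let $Z_j$ be the wrapper's error when the learner ranks by $S_j$, using the same data and message for every $j$. For $c\in\mathbb R^K$, put $Z_c=\sum_jc_jZ_j$ and $h_c=\sum_jc_jh_j$. We call $c$ a **contrast** if $\sum_jc_j=0$.

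**Theorem 2.** *Under Assumption 2, consider a valid one-fit wrapper that is faithful to $S_1,\dots,S_K$.*

*(a) For every $c$, $\liminf EZ_c^2\ge(1+\beta)\|h_c\|^2$. For $K=1$, this holds for any faithful procedure that controls the FDR under Assumption 1, however many fits it uses.*

*(b) If the wrapper is $s$-informative, then for every contrast $c$,*
$$\liminf EZ_c^2\ge(1+r)\|h_c\|^2 .$$

*TDC attains (a), and both versions of RESET attain (b).*

The idea is that a learner can pick whichever ranking the message makes most liberal. A wrapper with no FDR to spare must therefore be equally liberal for all $K$ rankings, given the message. The errors of these rankings may share one common term that the message predicts, but their differences must be estimated from the withheld information.

Applying (a) to the average of the $Z_j$, and (b) to their deviations from it, gives
$$\liminf\frac1K\sum_jEZ_j^2\ \ge\ \frac{1+r}K\sum_j\|h_j\|^2-(r-\beta)\Big\|\frac1K\sum_jh_j\Big\|^2. \tag{2}$$
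For $K$ disjoint regions, at most a fraction $1/K$ of the average cost of the split can therefore be saved.

### 3.3 Fixed-size RESET is optimal among feature-blind wrappers

For feature-blind wrappers we obtain the exact optimum for a single ranking.

**Theorem 3.** *Consider a valid, feature-blind one-fit wrapper that is $s$-informative in every model. If in some model it is faithful to a regular score $S$, then in that model*
$$\liminf\ \nu(A)\,EZ^2\ \ge\ 1+r-p(r-\beta).$$
*Fixed-size RESET satisfies these conditions and attains the bound for every model and regular score.*

### 3.4 Stratifying the split or changing the mask does not help

Theorem 1 allows us to balance the total number of decoys. Balancing within strata is different, because it tells the learner how many decoy wins each stratum contains. The same is true of assigning the decoys alternately in the order of their winning scores.

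**Corollary 1.** *Under Assumption 2, suppose $(z,M)$ determines the number of decoy wins in a fixed region $\Gamma$ up to a bounded error. If a valid one-fit wrapper with this message is faithful to $S_1$ and $S_2$, and*
$$\nu(\Gamma\cap A_1)/\nu(A_1)\ne\nu(\Gamma\cap A_2)/\nu(A_2),$$
*then $E(Z_1-Z_2)^2\to\infty$.*

Next, call a message **label-wise** if $M=(M_1,\dots,M_m)$, where each $M_i$ is drawn independently from a fixed law $Q_+$ or $Q_-$ according to $L_i$. Let $\ell=dQ_+/dQ_-$ and $\chi=\int\ell\,dQ_+-1$, with $\chi=\infty$ if $Q_+$ is not absolutely continuous with respect to $Q_-$. RESET has $1+\chi=1/(1-s)$.

**Theorem 4.** *Under Assumption 2, consider a label-wise message and put $r=\beta(1+\chi)$.*

*(a) If a valid one-fit wrapper with this message is faithful to $S_1,\dots,S_K$, then $\liminf EZ_c^2\ge(1+r)\|h_c\|^2$ for every contrast with $\|h_c\|>0$.*

*(b) If $\chi<\infty$, then $\Lambda(b)\ge\int b^2/(r+\rho)\,d\nu$ for every bounded $b$. When $\|b\|>0$, equality holds if and only if $\ell$ takes only the values $0$ and $1+\chi$ almost surely. In that case $M_i$ is equivalent to RESET's pseudo label.*

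Thus every other label-wise message with $\chi<\infty$ is strictly less informative than a version of RESET whose contrasts are no more variable. The gap can be large. Flipping each label with probability $f$, as in Bernoulli data fission [9], has $\chi=(1-2f)^2/(f(1-f))$ and passes on at most a fraction $\chi\delta$ of the information. RESET passes on the fraction $s(1-\delta)/(1-s\delta)$. At $\chi=1$ and $\delta=0.01$, these are at most 1% and about 50%. Revealing the labels of a random subset of the hypotheses has $\chi=\infty$.

## 4 A second fit removes the cost of the split

### 4.1 Calibrated RESET

Theorem 2 leaves one direction free, and a pilot fit can tell us which direction matters. We use the pilot to guess the final list, and we check whether the split happened to leave too many or too few estimating decoys there. This is the ratio estimator of survey sampling [3]. The resulting correction depends on the hidden labels, so the usual stopping-time argument no longer applies, and we also modify the choice of cutoff.

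Assume $r\ge1$, which covers both versions in [5] and every $s$ in the single-decoy case. Choose an integer $a\ge13$ and a number $\eta>0$, and put $\lambda=(a+1)/2$.

1. Run RESET. Let $B$ be the set of all hypotheses ranked at or above its cutoff, and let $D_B$ be the number of decoy wins in $B$.
2. Split the decoys afresh, independently with probability $s$. Fit the learner again, giving it only $z$ and the new pseudo labels. From now on, $T_k$ and $D_k$ refer to this second run.
3. With $E_B$ the number of new estimating decoys in $B$, put
$$\xi=\frac{r(E_B+1)}{\beta D_B+2r-\beta}.$$
4. Let $\sigma$ be the SeqStep+ cutoff at level $\alpha(1+\eta)$, and put
$$w=\max\Big\{\frac12,\ \frac1a\sum_{l=1}^a\frac{D_\sigma+2}{D_\sigma+l}\Big\},\qquad C_k=\Big(1+\frac8a\Big)w\,(D_k+\lambda).$$
5. Report the target wins up to the largest $k\le\sigma$ for which $rC_k\le\alpha\xi T_k$.

### 4.2 Calibrated RESET controls the FDR and matches TDC

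We say the learner **converges** to $S$ if, with probability $1-o(1/m)$ in a run of RESET, its top $k$ hypotheses differ from the top $k$ under $S$ in at most $m/\log^2m$ elements, for all $k$. A learner that simply ranks by $S$ qualifies.

**Theorem 5.** *Let $r\ge1$.*

*(a) Under Assumption 1, calibrated RESET controls the FDR at level $\alpha$ for every $m$ and every learner. This remains true for any set $B$ computed from the data independently of the second split.*

*(b) Under Assumption 2, take $a=\lceil\sqrt m\log m\rceil$ and $\eta=m^{-1/4}$, and suppose the learner converges to a regular score $S$. Let $Z^{\mathrm{TDC}}$ be the error of TDC with the ranking $S$. Then calibrated RESET is faithful to $S$ and*
$$E(Z-Z^{\mathrm{TDC}})^2\to0,\qquad \nu(A)\,EZ^2\to1+\beta .$$

By Theorem 2(a), no number of further fits lets a faithful procedure improve this constant. The constant also does not depend on $s$. The learner can be shown nearly all the decoys at no first-order cost, whereas the one-fit bound of Theorem 3 diverges as $s\to1$.

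## 5 Discussion

Under the conditions of Theorem 3, the variability of RESET can be reduced only by the amount gained from fixing the size of the split. When few true nulls lie above the cutoff, this gain is small and the procedure of [5] is already close to optimal. The restriction responsible for the bound is that the learner is fitted once, since calibrated RESET is also feature-blind and gives each fit the same kind of message.

Our results have several limits. The statements about variability are asymptotic and assume that false nulls always win. The lower bounds do not cover procedures that give up an FDR margin of order $m^{-1/2}$. We also measure the variability of the FDP, so the identity of the reported discoveries can still vary with the learned ranking.

Finally, we have not tested the procedures on data. Fixed-size RESET is a minor change to existing software. Calibrated RESET should be read as a proof of possibility, because its correction is of order $\sqrt m/\log m$ decoys and may outweigh the gain at realistic sample sizes. It would be interesting to know how small this correction can be made.

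## S Supplementary proofs

Write $t_i=1\{L_i=1\}$ and $d_i=1-t_i$, and let $e_i$ indicate an estimating decoy. We abbreviate $\rho(z_i)$ to $\rho_i$, and similarly for other functions of $z$. For a function $f$ of one observation, put $\mathbb G[f]=m^{-1/2}\sum_i(f_i-Ef)$. For random variables, $\|\cdot\|_q$ denotes the $L^q$ norm.

### S.1 A family of supermartingales

Let $V_k$ and $N_k$ count the true null target wins and true null estimating decoys among the top $k$, so that $N_k\le D_k$. Let $\mathcal G$ be generated by $z$, $n$, the false null labels, the pseudo labels and the ranking. Let $\mathcal F_k$ be generated by $\mathcal G$ and $(V_j,N_j)_{j\ge k}$. As $k$ decreases from $m$ to 0, any SeqStep+ cutoff at a fixed level is a stopping time for this filtration.

Given $\mathcal G$, the labels of the true null pseudo targets are exchangeable under either split. Indeed, permuting them does not change the joint probability of the labels and the training set. Under the independent split they are i.i.d., each being a target win with probability $r/(1+r)$.

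For an integer $a\ge1$, define
$$f_a(V,N)=\prod_{l=1}^a\Big(1+\frac V{N+l}\Big).$$
The case $a=1$ of the following lemma is due to Barber and Candès [1].

**Lemma S1.** *Under Assumption 1 and either split, $f_a(V_k,N_k)$ is a supermartingale as $k$ decreases. Under the independent split, $Ef_a(V_m,N_m)\le(1+r)^a$.*

*Proof.* The process changes only when position $k$ holds a true null pseudo target. Write $(V,N)=(V_k,N_k)$. With conditional probability $V/(V+N)$ this position is a target win, and removing it multiplies $f_a$ by $(V+N)/(V+N+a)$. Otherwise it is a decoy win, and the multiplier has the additional factor $(N+a)/N$. The expected multiplier is therefore
$$\frac{V+(N+a)1\{N\ge1\}}{V+N+a}\le1 .$$

If there are $j$ true null pseudo targets, then $f_a(V_m,N_m)=\binom{j+a}{V_m}/\binom j{V_m}$. With $x=r/(1+r)$, its conditional mean under the independent split is
$$\sum_{v=0}^j\binom{j+a}{v}x^v(1-x)^{j-v}\le(1-x)^{-a}=(1+r)^a.\qquad\square$$

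### S.2 Proof of Theorem 1

Put $q=1-s$, and let $\tau$ be the cutoff.

**(a)** By the definition of $\tau$ and Lemma S1,
$$\mathrm{FDR}\le\frac\alpha rE\frac{V_\tau}{N_\tau+1}\le\frac\alpha rE\frac{V_m}{N_m+1}.$$
Condition on $(z,n,L)$. Let $N$ be the number of true nulls among all $D$ decoy wins, and put $D'=\lceil qD\rceil$. Then $N_m$ is hypergeometric. The identity $\binom Nj/(j+1)=\binom{N+1}{j+1}/(N+1)$ and Vandermonde's formula give the standard bound
$$E\Big[\frac1{N_m+1}\Bigm|z,n,L\Big]\le\frac{\binom{D+1}{D'+1}}{(N+1)\binom D{D'}}=\frac{D+1}{(N+1)(D'+1)}\le\frac1{q(N+1)} .$$
Lemma S1 with $s=0$ gives $E[V_m/(N+1)]\le\beta$. Hence $\mathrm{FDR}\le\alpha\beta/(rq)=\alpha$.

**(b)** Attach an independent uniform variable $\zeta_i$ to each hypothesis. We may take the estimating decoys to be the decoy wins with $\zeta_i\le\hat q$. For RESET $\hat q=q$, and for fixed-size RESET $\hat q$ is the $D'$-th smallest $\zeta_i$ among the decoy wins. Write $e^y=d\,1\{\zeta\le y\}$.

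The functions $t1\{u\le x\}$, $nt1\{u\le x\}$ and $e^y1\{u\le x\}$ are indicators of a VC class. On this class $\mathbb G$ is asymptotically equicontinuous, and every moment of its absolute supremum $G^*$ is bounded in $m$ [15, Chapters 2.5, 2.6 and 2.14]. In particular, $\Omega=\{G^*\le m^{1/4}\}$ has probability $1-o(1/m)$.

Uniformly on $\Omega$ we have $\hat q\to q$. By regularity, the value $\hat u$ of $u$ at the cutoff tends to $u^*$, and so $\alpha T_\tau/m\to\nu(A)$. The stopping criterion holds at $\tau$ and fails at $\tau+1$, which gives $\alpha T_\tau=rD_\tau+O(1)$. Therefore, on $\Omega$,
$$Z=\frac{(V_\tau-rD_\tau)/\sqrt m+o(1)}{\nu(A)+o(1)},$$
where
$$\frac{V_\tau-rD_\tau}{\sqrt m}=\mathbb G\big[1\{u\le\hat u\}(nt-re^{\hat q})\big]+\sqrt m\,F_0(\hat u)\Big(1-\frac{\hat q}q\Big).$$
For RESET the last term vanishes. For fixed-size RESET, the relation $\sum_i(e_i^{\hat q}-qd_i)=O(1)$ gives
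$$\sqrt m\,(1-\hat q/q)=\mathbb G[re^{\hat q}-\beta d]/\bar\nu+o(1).$$
Equicontinuity now yields
$$Z=\mathbb G[h(nt-\beta d)]-\mathbb G[(h-h_0)(re^q-\beta d)]+o_P(1), \tag{3}$$
with $h_0=0$ for RESET and $h_0=1/\bar\nu$ for fixed-size RESET. For TDC the second term is zero.

On $\Omega$ we have $|Z|=O(1+G^*)$, and always $Z^2\le m/\alpha^2$. Hence the remainder in (3) tends to 0 in $L^2$. This gives $EZ\to0$, which together with $\hat u\to u^*$ proves faithfulness.

The two terms in (3) are uncorrelated, with variances $(1+\beta)\|h\|^2$ and $(r-\beta)\|h-h_0\|^2$. The limits follow from $\|h\|^2=1/\nu(A)$ and $\|h-1/\bar\nu\|^2=(1-p)/\nu(A)$. $\square$

### S.3 Proofs of Theorem 2 and Corollary 1

Let $\mathcal H$ be generated by $(z,n,M)$. Let $\mathcal O$ be generated by $z$, $L$ and all the random draws of the procedure.

**Lemma S2.** *Under the hypotheses of Theorem 2, suppose $EZ_c^2$ is bounded along a subsequence, and let $Y$ be a sequence of random variables bounded in $L^4$. Then $E[Z_cY]\to0$ along the subsequence in each of the following cases:*

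*(i) $Y$ is a function of $(z,n)$;*

*(ii) $c$ is a contrast and $Y$ is $\mathcal H$-measurable.*

*Proof.* Fix a value of $(z,n)$. The conditional distribution of the data satisfies Assumption 1, so $E[Z_j\mid z,n]\le0$. Consequently
$$E\big|E[Z_j\mid z,n]\big|=-EZ_j\to0 .$$

Now put $g_j=E[Z_j\mid\mathcal H]$ and $g^*=\max_jg_j$. For the fixed value of $(z,n)$, each $g_j$ is a function of $M$ alone. Returning the ranking by the score $S_j$ that maximizes $g_j$ is therefore a legitimate learner. Validity for this learner and this conditional distribution gives $E[g^*\mid z,n]\le0$. Hence
$$E|g^*-g_j|=Eg^*-EZ_j\le-EZ_j\to0 .$$
For a contrast, it follows that $E[Z_c\mid\mathcal H]=\sum_jc_j(g_j-g^*)\to0$ in $L^1$.

In both cases the relevant conditional expectation $g$ of $Z_c$ tends to 0 in $L^1$ and is bounded in $L^2$. Hölder's inequality gives
$$|E[Z_cY]|=|E[gY]|\le\|g\|_1^{1/2}\|g\|_2^{1/2}\|Y\|_4\to0.\qquad\square$$

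*Proof of Theorem 2.* We may assume that $\liminf EZ_c^2$ is finite, and pass to a subsequence attaining it. For bounded $b$, define
$$J(b)=m^{-1/2}\sum_ib_it_i\frac{n_i-\rho_i}{1-\rho_i}.$$
Since $\rho$ is bounded away from 1, both $J(b)$ and $U(b)$ are normalized sums of bounded, centered i.i.d. terms. They are therefore bounded in $L^4$.

Given $\mathcal O$, the reported list $\mathcal R_j$ is fixed, and the $n_i$ of the target wins are independent Bernoulli($\rho_i$) variables. Thus $E[J(b)\mid\mathcal O]=0$ and
$$E[Z_jJ(b)\mid\mathcal O]=\frac1{\alpha\max(|\mathcal R_j|,1)}\sum_{i\in\mathcal R_j}b_i\rho_i . \tag{4}$$
The right side is bounded. By faithfulness and the law of large numbers, it tends in probability to $\int_{A_j}b\,d\nu/\nu(A_j)$. Therefore
$$E[Z_cJ(b)]\to\langle h_c,b\rangle. \tag{5}$$

Every decoy win is a true null, and $\pi=\rho+\delta(1-\rho)$. These two facts give
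$$J(b)+U(b)=m^{-1/2}\sum_ib_i\frac{n_i-\pi_i}{1-\rho_i},$$
which is a function of $(z,n)$. By Lemma S2(i) and (5),
$$E[Z_cU(b)]\to-\langle h_c,b\rangle. \tag{6}$$

Put $J_0=J((1-\rho)h_c)$. It is orthogonal to every square-integrable $\mathcal O$-measurable variable. Its second moment is $\int(1-\rho)h_c^2\,d\nu$, and by (5) this is also the limit of $E[Z_cJ_0]$.

For (a), take $b=(\beta+\rho)h_c$ and note that $EU(b)^2=\int b^2/(\beta+\rho)\,d\nu$. Bessel's inequality for the orthogonal pair $J_0$, $U(b)$ gives
$$\liminf EZ_c^2\ge\int(1-\rho)h_c^2\,d\nu+\int(\beta+\rho)h_c^2\,d\nu=(1+\beta)\|h_c\|^2 .$$
This argument uses only faithfulness and FDR control given $(z,n)$, so the number of fits is irrelevant.

For (b), let $c$ be a contrast and put $U^\perp=U(b)-E[U(b)\mid z,M]$. The subtracted term is $\mathcal H$-measurable and bounded in $L^4$. By Lemma S2(ii), (6) also holds with $U^\perp$ in place of $U(b)$. Bessel's inequality for $J_0$ and $U^\perp$ gives, whenever $\langle h_c,b\rangle\ne0$,
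$$\liminf EZ_c^2\ge\int(1-\rho)h_c^2\,d\nu+\frac{\langle h_c,b\rangle^2}{\Lambda(b)}. \tag{7}$$
If $\Lambda(b)=0$, the right side is infinite, meaning that no bounded subsequence exists.

We may assume $\|h_c\|>0$. Take $b=(r+\rho)h_c$. By (1), the last term of (7) is at least $\int(r+\rho)h_c^2\,d\nu$, which proves (b).

Attainment follows by taking linear combinations of (3), since $h_0$ cancels in a contrast. That fixed-size RESET is $s$-informative is checked in Section S.4. $\square$

*Proof of Corollary 1.* Apply (7), which does not use (1), with $c=(1,-1)$ and $b=1_\Gamma$. The hypotheses say that $\Lambda(b)=0$ and $\langle h_c,b\rangle\ne0$. $\square$

### S.4 Proof of Theorem 3

Fix $K$ and enlarge the model as follows. Keep $(n_i,L_i)$, and give hypothesis $i$ feature vectors $z_i^1,\dots,z_i^K$, drawn independently from the original distribution of $z_i$ given $n_i$.

Let $o(z)=\pi(z)/(1-\pi(z))$, and let $\bar o\in(0,\infty)$ be the unconditional odds of a true null. In the enlarged model the conditional odds are $\bar o^{\,1-K}\prod_jo(z^j)$. These are bounded, so Assumption 2 holds.

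Let $S_j$ be the score $S$ applied to the $j$-th copy. The joint law of $(n,L)$ and the ranking by $S_j$ is the same as in the original model. Since the wrapper is feature-blind, it is faithful to every $S_j$, and every $Z_j$ has the law of $Z$.

The copies are independent under the null, so $\|h_j\|^2=1/\nu(A)$ and $\langle h_j,h_l\rangle=p/\nu(A)$ for $j\ne l$. Inequality (2) becomes
$$\liminf\ \nu(A)\,EZ^2\ge1+r-(r-\beta)\Big(p+\frac{1-p}K\Big).$$
Letting $K\to\infty$ proves the bound.

By Theorem 1, it remains only to check that fixed-size RESET satisfies (1). Under either split, $U(b)$ differs by a function of $(z,M)$ from
$$R=m^{-1/2}\sum_i\frac{b_i}{r+\rho_i}(re_i-\rho_it_i).$$
Hence $\Lambda(b)\le\limsup ER^2$. Under the independent split, $ER^2=\int b^2/(r+\rho)\,d\nu$.

Condition on $(z,L)$. The fixed-size split selects each decoy win with probability $q'=q+O(1/D)$, so the conditional means of $R$ under the two splits differ by $O(m^{-1/2})$. For bounded numbers $x_i$ attached to $D\ge2$ decoy wins, sampling without replacement gives
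$$\mathrm{Var}\Big(\sum_ix_ie_i\Big)=q'(1-q')\frac D{D-1}\sum_i(x_i-\bar x)^2\le q(1-q)\sum_ix_i^2+O(1).$$
The leading term on the right is the variance under the independent split, and for $D\le1$ the variance is zero. Thus fixing the size increases $ER^2$ by at most $o(1)$. $\square$

### S.5 Proof of Theorem 4

Write $E_+$ for expectation under $Q_+$, and set $\ell=\infty$ on the singular part of $Q_+$.

**(a)** We may again pass to a subsequence on which $EZ_c^2$ is bounded. Given $\mathcal H$, the labels of the true nulls are independent, and $t_i$ has mean $y(M_i)$, where $y=\beta\ell/(1+\beta\ell)$.

For a constant $C\ge1$, put $\varphi=\min\{C,1/(1-y)\}$. Let $J$ be defined as $J(h_c)$, but with the $i$-th term multiplied by $\varphi(M_i)$. The calculation in (4) gives
$$E[Z_cJ]\to\|h_c\|^2E_+\varphi .$$
By Lemma S2(ii), the same limit holds with $J$ replaced by
$$J-E[J\mid\mathcal H]=m^{-1/2}\sum_ih_c(z_i)\varphi(M_i)\,n_i\,(t_i-y(M_i)).$$
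This variable has second moment $\|h_c\|^2E_+[\varphi^2(1-y)]\le\|h_c\|^2E_+\varphi$. The Cauchy-Schwarz inequality gives $\liminf EZ_c^2\ge\|h_c\|^2E_+\varphi$. As $C\to\infty$, $E_+\varphi$ increases to $1+\beta E_+\ell=1+r$.

**(b)** Bayes' formula gives
$$E[\mathrm{Var}(d_i\mid z_i,M_i)\mid z_i]=\beta\delta_i\,E_+\frac1{\rho_i+\beta\ell}.$$
The labels are independent given $(z,M)$, so
$$\Lambda(b)=\int b^2\,E_+\Big[\frac1{\rho+\beta\ell}\Big]d\nu\ \ge\ \int\frac{b^2}{\rho+r}\,d\nu$$
by Jensen's inequality. When $\|b\|>0$, equality holds exactly when $\ell=1+\chi$ almost surely under $Q_+$.

In that case $\ell\in\{0,1+\chi\}$ almost surely under $Q_-$, and $Q_-(\ell=0)=\chi/(1+\chi)$. The statistic $1\{\ell(M_i)>0\}$ is sufficient for $L_i$, and it is the pseudo label of RESET with $s=\chi/(1+\chi)$. $\square$

### S.6 Proof of Theorem 5

Let $\tau$ be the final cutoff. We apply Section S.1 to the second run, without conditioning on the pilot.

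**(a)** *Step 1: the random level.* Given the data and $B$, the variable $rE_B$ has mean $\mu=\beta D_B$ and variance $(r-\beta)\mu$. Since
$$(\mu+r)^2+(r-\beta)\mu\le(\mu+r)(\mu+2r-\beta),$$
we obtain
$$E\xi^2\le E\xi\le1. \tag{8}$$

*Step 2: the stopping time $\sigma$.* Put $Y=V_\sigma/(N_\sigma+2)$. Then $(1+Y)^2\le f_2(V_\sigma,N_\sigma)$, so Lemma S1 and optional stopping give $\|1+Y\|_2\le1+r$.

*Step 3: all earlier cutoffs.* We use Ville's inequality to bound all cutoffs at once, as Katsevich and Ramdas do with a different martingale [7]. Let
$$\Theta=\max_{k\le\sigma}\Big(\frac{f_a(V_k,N_k)}{f_a(V_\sigma,N_\sigma)}\Big)^{1/a}\ge1 .$$
By Lemma S1, $P(\Theta\ge x\mid\mathcal F_\sigma)\le x^{-a}$. Hence $E[(\Theta-1)^2\mid\mathcal F_\sigma]\le2/((a-1)(a-2))$, and the conditional $L^2$ norm of $2\Theta-1$ is at most $1+4/a$.

Let $w_0(N)=a^{-1}\sum_{l=1}^a(N+2)/(N+l)$. This function is increasing for $N\ge0$, because $N+l\le l(N+1)$ gives
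$$a\,w_0'(N)=\sum_{l=1}^a\frac{l-2}{(N+l)^2}\ge\frac1{(N+1)^2}\Big(-1+\sum_{l=3}^{13}\frac{l-2}{l^2}\Big)>0 .$$
In particular, $w_0(N_\sigma)\le w_0(D_\sigma)\le w$.

The convexity of $x\mapsto\log(1+V/x)$ and the inequality between arithmetic and geometric means give, for $k\le\sigma$,
$$1+\frac{V_k}{D_k+\lambda}\le f_a(V_k,N_k)^{1/a}\le\Theta f_a(V_\sigma,N_\sigma)^{1/a}\le\Theta(1+wY).$$
Put $Y^*=\max_{k\le\sigma}V_k/C_k$. Since $w\ge1/2$,
$$1+(1+8/a)Y^*\le\Theta Y+2\Theta-1\le(2\Theta-1)(1+Y).$$
The variable $Y$ is $\mathcal F_\sigma$-measurable. Using Step 2, and then $r\ge1$,
$$\|1+Y^*\|_2\le\frac{(1+4/a)(1+r)+8/a}{1+8/a}\le1+r. \tag{9}$$

*Step 4: conclusion.* The reporting rule gives $\mathrm{FDP}\le\alpha\xi Y^*/r$. Put $x=(E\xi)^{1/2}\le1$. By (8), (9) and the Cauchy-Schwarz inequality,
$$E[\xi Y^*]=E[\xi(1+Y^*)]-E\xi\le(1+r)x-x^2=r-(1-x)(r-x)\le r .$$
Thus $\mathrm{FDR}\le\alpha$. The set $B$ entered only through (8).

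**(b)** Put $\epsilon=1/\log^2m$. Let $\Omega$ be the event that all of the following hold:

- Both runs satisfy the bound in the definition of convergence.
- Along the ranking by $S$, the cumulative counts of target wins, decoy wins and each run's estimating decoys are within $m^{2/3}$ of their population values, as is the number of hypotheses in $A$.
- $|rE_B-\beta D_B|\le m^{3/5}$.

By the convergence assumption and the Dvoretzky-Kiefer-Wolfowitz and Hoeffding inequalities, $P(\Omega)=1-o(1/m)$. The estimates up to (10) are uniform on $\Omega$.

In both runs, $T_k/m=F(k/m)+O(\epsilon)$ and $rD_k/m=F_0(k/m)+O(\epsilon)$ for all $k$. By regularity, the pilot cutoff and $\sigma$ both equal $mu^*+O(m\epsilon)$. It follows that $\beta D_B/m\to\nu(A)$ and $\xi=1+O(m^{-2/5})$.

Moreover, $D_\sigma$ is of order $m$, so
$$w=\frac{D_\sigma+2}{D_\sigma+\lambda}+O(a^2/m^2).$$
Hence $C_k=D_k+O(a)$, and regularity also gives $\tau=mu^*+O(m\epsilon)$. For $\tau\le k\le\sigma$ we then have the sharper estimate
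$$C_k-D_k=2+(\lambda-2)\frac{D_\sigma-D_k}{D_\sigma+\lambda}+O\Big(\frac ma+\frac{a^2}m\Big)=O\Big(\frac{\sqrt m}{\log m}\Big).$$

The maximality of $\sigma$ gives $r(D_\sigma+2)>\alpha(1+\eta)T_\sigma$. Since $\eta=m^{-1/4}$, the criterion of Step 5 fails at $\sigma$ for large $m$. It therefore holds at $\tau$ and fails at $\tau+1\le\sigma$, which gives $\alpha\xi T_\tau=rD_\tau+o(\sqrt m)$. With $X_k=V_k-rD_k$, we conclude that
$$Z=\frac{\sqrt m\,X_\tau}{\alpha T_\tau}+\sqrt m\,(\xi-1)+o(1). \tag{10}$$

Given $\mathcal G$, the terms $n_it_i-re_i$ that make up $X_k$ are independent, bounded and centered. Put $k^*=\lfloor mu^*\rfloor$. Kolmogorov's maximal inequality gives $X_\tau-X_{k^*}=o_P(\sqrt m)$. The top $k^*$ hypotheses form a $\mathcal G$-measurable set that differs from $\{i:z_i\in A\}$ in $o_P(m)$ elements. By Chebyshev's inequality, the first term of (10) is therefore
$$\mathbb G[h(nt-re)]+o_P(1).$$

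Similarly, given the data and the pilot, the terms $re_i-\beta d_i$ are independent, bounded and centered. The set $B$ differs from $\{i:z_i\in A\}$ in $o_P(m)$ elements, so the second term of (10) is
$$\mathbb G[h(re-\beta d)]+o_P(1).$$
The split cancels in the sum, leaving
$$Z=\mathbb G[h(nt-\beta d)]+o_P(1).$$

On $\Omega$, $|Z|$ is at most a constant times
$$1+m^{-1/2}\big(\max_k|X_k|+|rE_B-\beta D_B|\big),$$
which is bounded in $L^4$ by Doob's inequality. The complement of $\Omega$ contributes $o(1)$ to $EZ^2$. Hence the remainder tends to 0 in $L^2$. Comparison with (3) for TDC gives the two limits and $EZ\to0$. Together with $\tau/m\to u^*$ and the convergence of the ranking, this proves faithfulness. $\square$

## References

[1] R. F. Barber and E. J. Candès. Controlling the false discovery rate via knockoffs. *The Annals of Statistics*, 43(5):2055–2085, 2015.

[2] P. Chao and W. Fithian. AdaPT-GMM: Powerful and robust covariate-assisted multiple testing. arXiv:2106.15812, 2021.

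[3] W. G. Cochran. *Sampling Techniques*. Wiley, 3rd edition, 1977.

[4] W. Fithian, D. Sun, and J. Taylor. Optimal inference after model selection. arXiv:1410.2597, 2014.

[5] J. Freestone, L. Käll, W. S. Noble, and U. Keich. Semi-supervised learning while controlling the FDR with an application to tandem mass spectrometry analysis. In *Research in Computational Molecular Biology (RECOMB)*, 2024.

[6] J. Freestone, W. S. Noble, and U. Keich. A semi-supervised framework for diverse multiple hypothesis testing scenarios. arXiv:2411.15771, 2024.

[7] E. Katsevich and A. Ramdas. Simultaneous high-probability bounds on the false discovery proportion in structured, regression and online settings. *The Annals of Statistics*, 48(6):3465–3487, 2020.

[8] L. Lei and W. Fithian. AdaPT: An interactive procedure for multiple testing with side information. *Journal of the Royal Statistical Society Series B*, 80(4):649–679, 2018.

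[9] J. Leiner, B. Duan, L. Wasserman, and A. Ramdas. Data fission: Splitting a single data point. arXiv:2112.11079, 2021.

[10] A. Marandon, L. Lei, D. Mary, and E. Roquain. Adaptive novelty detection with false discovery rate guarantee. *The Annals of Statistics*, 52(1):157–183, 2024.

[11] A. Neufeld, R. Perry, and D. Witten. Inference conditional on selection: A review. arXiv:2604.09779, 2026.

[12] D. G. Rasines and G. A. Young. Splitting strategies for post-selection inference. *Biometrika*, 110(3):597–614, 2023.

[13] Z. Ren and R. F. Barber. Derandomised knockoffs: Leveraging e-values for false discovery rate control. *Journal of the Royal Statistical Society Series B*, 86(1):122–154, 2024.

[14] Z. Ren and E. Candès. Knockoffs with side information. *The Annals of Applied Statistics*, 17(2):1152–1174, 2023.

[15] A. W. van der Vaart and J. A. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.
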